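# Rescue Without Corruption: When Can Interpretations Be Shared Safely?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the social learning model of Rodríguez Farrés and Cerquides, agents pool their interpretations of each hypothesis, meaning the signal distributions they expect it to produce. This may rescue a population that would have rejected the truth, or corrupt one that would have learned it. We ask whether another way of sharing keeps the first effect and removes the second. We consider all deterministic protocols that treat hypotheses separately and leave agreed interpretations unchanged. With a common data distribution, and under mild conditions on the hypotheses, rescue without corruption is possible if and only if some hypothesis is defined by a single linear inequality. It is achieved by the *tilted pool*, a geometric mean whose missing mass is restored by exponential tilting along that inequality. In every configuration, this rule learns at least as fast as any other protocol that never corrupts.

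With three or more signals, a much weaker requirement is almost as restrictive. Suppose only that a population in which everyone reads the data correctly must not be misled. Then the only consensus protocols are tilted pools when two hypotheses are separated by a hyperplane, and dictatorships in every other case. If agents may observe different data distributions, the only protocol left is not to share. No continuity or measurability is assumed.

## 1 Introduction

People who argue about a hypothesis also argue about what it predicts. Rodríguez Farrés and Cerquides [14] added this second conversation to non-Bayesian social learning. Each of their agents holds an *interpretation* of each hypothesis, a distribution of signals, and repeatedly replaces it by a normalized geometric mean of its neighbors' interpretations. Each hypothesis also has an objective definition, a set of compatible signal distributions, which the initial interpretations respect. Theorem 7.12 of [14] shows that, compared with sharing beliefs alone, this conversation can either rescue or corrupt the population.

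In that theorem, corruption starts from an agent who misreads the data and passes the misreading on. But the rule can also fail when there is nothing to pass on. A geometric mean of different distributions has mass below one, and rescaling it raises the likelihood of every signal. A hypothesis thus gains support merely because people disagree about its meaning. This leads to two questions. *Can interpretations be shared in a way that sometimes rescues and never corrupts? Which ways of sharing at least protect a population in which nobody misreads?*

We have four findings. The first three concern agents whose signals have a common distribution.

First, suppose a hypothesis says that some statistic has positive mean. If the missing mass is restored by tilting along that statistic, disagreement helps the hypothesis when it is true and hurts it when it is false. When agents have the same influence over interpretations as over beliefs, this rule never corrupts. It can even rescue a population in which *every* agent misreads (Theorem 4.4).

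Second, hypotheses of this form are the only source of rescue without corruption, and the tilted rule dominates all protocols that never corrupt (Theorem 5.1).

Third, with at least three signals, protecting unanimously accurate populations already forces a conservation law (Theorem 6.1). This law determines all the consensus protocols that give such protection (Theorem 6.2).

Fourth, when data distributions may differ across agents, the same protection forces each agent to keep its own interpretations (Theorem 6.5).

**A running example.** We illustrate the results with two communities judging a vaccine. It is a three-signal variant of the scenario in [14], with numbers that can be checked by hand.

## 2 Related work

**Social learning.** Learning rates for log-linear belief pooling with fixed likelihoods are due to [7, 11], among others. The belief rule is axiomatized in [9], and [13] allows it to vary across agents and time. In these works likelihoods are private. The closest work is [14], from which we take the two channels and the notions of coherence, accuracy, rescue and corruption. That paper fixes the pooling rule and varies the networks. We vary the rule. Our Corollary 6.3 also shows that, with three or more signals, its rule can corrupt on every pair of networks, without any misreading agent.

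**Opinion pooling.** The linear pool is characterized by marginalization properties [1, 8], and logarithmic pools by commutation with Bayesian updating [3]. It is known that the logarithmic pool beats the experts' average log score by the same amount on every outcome [5, 12]. This is a virtue in forecasting, but here it is a bonus that competing hypotheses receive unequally. The equation defining our tilt is the one behind the Cramér–Lundberg exponent and associated random walks [2, Ch. XII]. We know of no earlier use of it as a pooling rule.

**Preserving unanimity.** Dictatorship is known to follow from preserving unanimous judgments of independence [4], and from Pareto conditions on agents who differ in both beliefs and tastes [10]. The judgment preserved here is which of several models best fits the data. Whether dictatorship follows depends on the shape of the hypotheses. Our proof uses two standard ideas: passing from a Pareto condition to a monotone function of individual scores, and differentiating a functional equation in the sense of generalized functions.

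**Roadmap.** Section 3 gives the model and Section 4 the tilted pool. Sections 5 and 6 answer the two questions. Sections 7 and 8 discuss and conclude. Proofs are in the appendices.

## 3 Model

### 3.1 Notation and preliminaries

Let $S$ be a set of $d\ge2$ signals and $\Delta^\circ$ the set of full-support distributions on $S$. Open sets, closures and boundaries are relative to $\Delta^\circ$. Products, powers, logarithms and exponentials of vectors are taken coordinatewise. The *score* of an interpretation $q$ on data $p$ is

$$\sigma_p(q):=\langle p,\log q\rangle=\sigma_p(p)-D_{\rm KL}(p\,\|\,q).$$

As a function of $q$, it is strictly concave, is maximized only at $p$, and tends to $-\infty$ as $\min_s q(s)\to0$.

### 3.2 Agents, hypotheses, and standing assumptions

There are $n\ge2$ agents, forming a set $N$, and a finite set $\Theta$ of at least two hypotheses. We write $\Delta(N)$ for the set of probability vectors on $N$. Agent $i$ observes signals $\omega_{it}\sim f_i$, independently across agents and time. Beliefs travel over a network $A=[a_{ij}]$. Each hypothesis has a *coherence region* $\mathcal T_\theta\subset\Delta^\circ$, the set of data distributions for which it is true. Its boundary is $B_\theta$.

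**Assumption 1 (Standing assumptions).**

- **(A1)** $A$ is row-stochastic and primitive, with stationary distribution $\pi$. Initial beliefs have full support.
- **(A2)** The regions are nonempty, open, connected and pairwise disjoint. Their closures cover $\Delta^\circ$, and each boundary point of a region is a boundary point of another.
- **(A3)** $\inf_{q\in\mathcal T_\theta}\min_s q(s)=0$ for every $\theta$.

Thus the hypotheses are exclusive and exhaustive up to borderline data, and each allows some signal to be arbitrarily rare. Regions need not be convex or have smooth boundaries.

**Definition 3.1 (Linear hypothesis).** A hypothesis is *linear* if $\mathcal T_\theta=\{p\in\Delta^\circ:\langle p,\nu_\theta\rangle>0\}$ for some $\nu_\theta\in\mathbb R^S$. For a nonlinear hypothesis we set $\nu_\theta:=0$.

A *profile* for $\theta$ is a list $x=(x_1,\dots,x_n)\in\mathcal T_\theta^n$ of initial interpretations, $x_j=l_{j,0}(\cdot\mid\theta)$. It is *unanimous* if its entries coincide.

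A *configuration* consists of a profile $x^\theta$ for each hypothesis, a ground truth $\theta^\star$, and data $f_1,\dots,f_n\in\mathcal T_{\theta^\star}$. It has *common data* if all $f_i$ equal one $f$. Agent $j$ is *accurate* if $\sigma_{f_j}(x_j^{\theta^\star})>\sigma_{f_j}(x_j^\theta)$ for all $\theta\ne\theta^\star$. It *misreads* if one of these inequalities is strictly reversed.

### 3.3 Sharing protocols and the update rule

**Definition 3.2 (Protocol).** A *protocol* is a family of maps $F_{i,\theta}:\mathcal T_\theta^n\to\Delta^\circ$ with $F_{i,\theta}(q,\dots,q)=q$. It is a *consensus protocol* if $F_{i,\theta}$ does not depend on $i$. It is a *dictatorship* if there is one agent $k$ with $F_{i,\theta}(x)=x_k$ for all $i,\theta,x$.

A protocol records where a conversation ends. We allow any deterministic evolution in $\Delta^\circ$ with $l_{i,t}(\cdot\mid\theta)\to F_{i,\theta}(x^\theta)$. This includes changing networks, stubborn agents and opinion-dependent trust, provided each hypothesis is treated separately.

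The rule of [14], on a primitive interpretation network $A'$ with stationary distribution $\pi'$, is the *logarithmic pool* $F_{i,\theta}(x)\propto\prod_jx_j^{\pi'_j}$. Belief-only learning, denoted NS for "no sharing", is $F_{i,\theta}(x)=x_i$.

Beliefs are updated as in [14]:

$$\mu_{i,t}(\theta)\propto l_{i,t}(\omega_{it}\mid\theta)\prod_j\mu_{j,t-1}(\theta)^{a_{ij}}.$$

The argument of [14, Theorem 5.4] applies to every protocol.

**Lemma 3.3 (Learning rates).** *For every agent $k$ and every $\theta\ne\theta^\star$, almost surely,*

$$\frac1t\log\frac{\mu_{k,t}(\theta^\star)}{\mu_{k,t}(\theta)}\to G^F_\theta:=\sum_i\pi_i\Big[\sigma_{f_i}\big(F_{i,\theta^\star}(x^{\theta^\star})\big)-\sigma_{f_i}\big(F_{i,\theta}(x^\theta)\big)\Big].$$

Put $G^F:=\min_{\theta\ne\theta^\star}G^F_\theta$. Every agent's belief in the truth tends to one if $G^F>0$, and to zero if $G^F<0$.

**Definition 3.4 (Harmless and safe protocols).** A protocol *rescues* a configuration if $G^{NS}<0<G^F$, and *corrupts* it if $G^F<0<G^{NS}$. The protocol is

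- *harmless* if it corrupts no configuration with common data;
- *safe* if it corrupts no configuration with common data in which all agents are accurate;
- *safe for heterogeneous data* if it corrupts no configuration in which all agents are accurate.

The first and third properties each imply the second. When all agents are accurate we have $G^{NS}>0$, so safety asks that $G^F\ge0$.

### 3.4 A running example: matched pairs

A signal compares a vaccinated person with a matched unvaccinated one. The former fares better, equally or worse, so $S=\{+,0,-\}$. The hypotheses are $\theta_E$, defined by $p(+)>p(-)$, and $\theta_{NE}$, defined by the reverse inequality. Both are linear, with $\nu_{\theta_E}=(1,0,-1)=-\nu_{\theta_{NE}}$.

Two communities have equal influence in both channels. They agree about $\theta_E$, but read $\theta_{NE}$ as

$$y_1=\tfrac1{21}(4,1,16),\qquad y_2=\tfrac1{21}(1,16,4).$$

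Community 1 expects a failed vaccine to do frequent harm. Community 2 expects it mostly to make no difference.

## 4 The Tilted Pool: Sharing That Can Only Help

### 4.1 Restoring the missing mass

**Lemma 4.1 (Two normalizing tilts).** *Let $\theta$ be linear, $x\in\mathcal T_\theta^n$, $w\in\Delta(N)$ and $g=\prod_jx_j^{w_j}$. The mass of $ge^{u\nu_\theta}$ equals one for exactly two real values $u_-<0\le\tau$, and exceeds one for $u>\tau$. The mean of $\nu_\theta$ is positive under $ge^{\tau\nu_\theta}$ and negative under $ge^{u_-\nu_\theta}$. Moreover, $\tau=0$ if and only if all $x_j$ with $w_j>0$ coincide.*

**Definition 4.2 (Tilted pool).** Writing $\tau^\theta_w(x)$ for the larger value, the *tilted pool* is

$$P^\theta_w(x):=e^{\tau^\theta_w(x)\,\nu_\theta}\prod_jx_j^{w_j}\ \in\ \mathcal T_\theta .$$

Expanding the divergences gives

$$\sum_jw_jD_{\rm KL}(q\|x_j)=D_{\rm KL}\big(q\|P^\theta_w(x)\big)+\tau^\theta_w(x)\langle q,\nu_\theta\rangle.$$

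Hence $P^\theta_w(x)$ is the unique minimizer over $q\in\mathcal T_\theta$ of $\sum_jw_jD_{\rm KL}(q\|x_j)/\langle q,\nu_\theta\rangle$. It is the compromise with the least divergence per unit of predicted effect.

To use it on a network $A'$ with rows $a'_i$, each agent pools its neighbors' interpretations by solving one scalar equation:

$$l_{i,t}(\cdot\mid\theta)=P^\theta_{a'_i}\big(l_{1,t-1}(\cdot\mid\theta),\dots,l_{n,t-1}(\cdot\mid\theta)\big).\tag{1}$$

**Proposition 4.3 (Convergence).** *If $A'$ is row-stochastic and primitive with stationary distribution $\pi'$, then under (1) every agent's interpretation converges geometrically to $P^\theta_{\pi'}(x^\theta)$.*

### 4.2 The gain over belief-only learning

The *tilted protocol* runs (1) for each linear hypothesis on a network with $\pi'=\pi$, for instance $A'=A$. It keeps the interpretations of nonlinear hypotheses private.

**Theorem 4.4 (Disagreement favors the truth).** *In every configuration with common data $f$, and for every $\theta\neq\theta^\star$,*

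$$G^{\rm tilt}_\theta=G^{NS}_\theta+\gamma_{\theta^\star}+\gamma_\theta,$$

*where $\gamma_\eta=\tau^\eta_\pi(x^\eta)\,|\langle f,\nu_\eta\rangle|\ge0$ for a linear hypothesis $\eta$, and $\gamma_\eta=0$ otherwise. In particular, the tilted protocol is harmless. The gain is strictly positive whenever $\theta^\star$ or $\theta$ is linear and has a profile that is not unanimous.*

**In the running example.** The geometric mean of $y_1$ and $y_2$ is $\frac1{21}(2,4,8)$, which has mass $2/3$. The logarithmic pool rescales it to $\frac1{21}(3,6,12)$. The tilted pool has $e^\tau=2$ and equals $\frac1{21}(1,4,16)$. The table gives the rates, in bits per period, in two configurations where $\theta_E$ is true.

| | Both accurate | Both misreading |
|---|---|---|
| Agreed reading of $\theta_E$ | $\frac1{21}(16,4,1)$ | $(0.96,0.02,0.02)$ |
| Data $f$ | $(0.4,0.3,0.3)$ | $(\frac12,\frac13,\frac16)$ |
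| Community 1 alone | $0.200$ | $-0.126$ |
| Community 2 alone | $0.400$ | $-0.126$ |
| Beliefs only | $0.300$ | $-0.126$ |
| Logarithmic pool | $-0.285$ | $-0.711$ |
| Tilted pool | $0.400$ | $0.208$ |

In the first configuration, the logarithmic pool misleads two communities that were both right. In the second, the tilted pool rescues two communities that were both wrong.

## 5 When Rescue Without Corruption Is Possible

The tilted protocol does nothing with nonlinear hypotheses. The next result shows that this loses nothing.

**Theorem 5.1 (Existence and optimality).** *Consider configurations with common data.*

1. *There is a harmless protocol that rescues some configuration if and only if some hypothesis is linear. If none is linear, every harmless protocol satisfies $G^F_\theta=G^{NS}_\theta$ in every configuration.*
2. *Every harmless protocol satisfies $G^F_\theta\le G^{\rm tilt}_\theta$ in every configuration. Equality requires that, for each of $\theta^\star$ and $\theta$ that is linear, all agents end at the tilted pool with weights $\pi$.*

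So there is no trade-off among harmless protocols. A configuration that any one of them rescues is also rescued by the tilted protocol.

The reason is geometric. A harmless protocol cannot change the score of $\theta$ on borderline data $p\in B_\theta$, because a change of either sign causes errors on one side of the border. The change in log-likelihoods must therefore be orthogonal to all of $B_\theta$. A nonzero vector can do this only if $B_\theta$ lies in a hyperplane.

**In the running example.** Suppose the range $|p(+)-p(-)|<0.1$ becomes a third hypothesis, "negligible effect". The two outer hypotheses remain linear and can still be discussed with profit, but the middle one cannot.

Suppose instead that a signal records one person's vaccination status and health, and the question is the sign of $p_{11}p_{00}-p_{10}p_{01}$. Neither hypothesis is linear. Every protocol that rescues some configuration then corrupts another.

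## 6 Characterizing the Safe Protocols

Safety constrains a protocol only when all agents are accurate, and says nothing about how to weigh agents whose verdicts differ. Nevertheless, fixed weights emerge.

### 6.1 A conservation law

**Theorem 6.1 (Conservation).** *Let $d\ge3$ and let $F$ be safe. There is one vector $w\in\Delta(N)$ such that, for every $\theta$ and every $x\in\mathcal T_\theta^n$,*

$$\sum_i\pi_i\log F_{i,\theta}(x)-\sum_jw_j\log x_j\ \in\ \mathbb R\,\nu_\theta.\tag{2}$$

*In particular, $\prod_iF_{i,\theta}(x)^{\pi_i}=\prod_jx_j^{w_j}$ for every nonlinear hypothesis.*

The mass missing from a geometric mean measures disagreement. For a nonlinear hypothesis, the $\pi$-weighted disagreement after a safe conversation equals the $w$-weighted disagreement before it.

### 6.2 Safe consensus: tilt or copy

**Theorem 6.2 (Classification).** *Let $d\ge3$.*

1. *If there are exactly two hypotheses and a hyperplane separates their regions, the safe consensus protocols are exactly the tilted pools $F_{i,\theta}=P^\theta_w$, with the same $w\in\Delta(N)$ for both hypotheses.*
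2. *In every other case, the safe consensus protocols are exactly the dictatorships.*

**Corollary 6.3 (Corruption needs no misreader).** *Let $d\ge3$. Fix any hypotheses and belief network satisfying Assumption 1, and any positive weights $\pi'$. The logarithmic pool corrupts some configuration with common data in which every agent is accurate. So does the linear pool $\sum_j\pi'_jx_j$.*

**Remark 6.4 (Three signals are needed).** For $d=2$, identify $\Delta^\circ$ with $(0,1)$. The regions are then two intervals meeting at some $\alpha$. By symmetry take $f>\alpha$, and let the readings be $x_j>\alpha>y_j$. Agent $j$ is accurate exactly when $x_j<\rho(y_j)$, where $\rho(y)>f$ is the other point with score $\sigma_f(y)$. Since $\rho$ is decreasing, these inequalities pass to medians when $n$ is odd. The median is therefore safe. For $n\ge3$ it is not a tilted pool, because it is not differentiable.

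### 6.3 Heterogeneous data

**Theorem 6.5 (Only private interpretations are safe).** *Let $d\ge3$. A protocol is safe for heterogeneous data if and only if $F_{i,\theta}(x)=x_i$ for all $i,\theta,x$.*

This gives a justification for the classical assumption that likelihoods stay private. Any lasting revision, however small, misleads some population of accurate agents.

**In the running example.** Let both communities read $\theta_E$ as $\frac1{21}(16,1,4)$, and let $f_1=(0.2,0.7,0.1)$ and $f_2=(0.4,0.3,0.3)$. The vaccine is effective in both, and alone they learn this at rates $0.2$ and $0.4$ bits. Under the tilted pool the rate is $-0.2$.

## 7 Discussion

**What agents need to know.** The tilted update uses no signals and no information about who is accurate. It needs only the definition of the hypothesis, which in the example of [14] is known to everyone. Both hypotheses in that example are linear, apart from the treatment of their common boundary. Theorems 4.4 and 5.1, which allow two signals, therefore cover them.

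**The wording of the question matters.** A population with common data can safely compromise on what it means for an average effect to be positive. It cannot do so for a negligible effect, or for an odds ratio above one. No choice of network changes this.

**Limitations and future work.** Our protocols are deterministic, ignore signals, and treat hypotheses separately, as does the rule of [14]. The last restriction matters: copying one agent, chosen after inspecting all profiles, is safe with common data. The converse results use (A3), and we do not classify protocols for regions that stay away from the faces of the simplex. Finally, our guarantees are worst-case. How much rescue can be obtained for nonlinear hypotheses by tolerating a little corruption remains open.

## 8 Conclusions

With common data, sharing interpretations can rescue without corrupting exactly when some hypothesis is a linear inequality, and the tilted pool is the best way to do it. With three or more signals, tilted pools and dictatorships are the only consensus protocols that protect unanimously accurate populations. When data distributions may differ, that protection requires interpretations to remain private.

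## Appendix A. Geometry of the Coherence Regions

Put $I_p:=(-\infty,\sigma_p(p))$. For a function $h$ on $\Delta^\circ$, let $\nabla h(q)\in\mathbb R^S$ be the gradient at $v=0$ of $v\mapsto h(qe^v/\langle q,e^v\rangle)$. The components of $\nabla$ are smooth vector fields, and

$$\nabla\sigma_p(q)=p-q.$$

Each $B_\theta$ is nonempty, because $\Delta^\circ$ is connected.

**Lemma A.1 (Scores).** *For every $p\in\Delta^\circ$, the set $\sigma_p(\mathcal T_\theta)$ is an interval unbounded below. If $p\in B_\theta$, then $\sigma_p:\mathcal T_\theta\to I_p$ is a surjective submersion. If also $d\ge3$, each of its level sets is infinite and meets each line through $p$ in at most two points.*

**Proof.** The first claim follows from connectedness and (A3). A point $p\in B_\theta$ lies in the closure of $\mathcal T_\theta$ but not in $\mathcal T_\theta$. So the image is $I_p$ and $\nabla\sigma_p$ never vanishes on $\mathcal T_\theta$. The level sets are nonempty manifolds of dimension $d-2$, and strict concavity gives the claim about lines. ∎

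We use two standard facts about real algebraic sets. Projection does not increase dimension, and the common zeros of two coprime polynomials have codimension at least two.

**Lemma A.2 (Boundaries).** *Let $U\subseteq\Delta^\circ$ be open and convex, and let it meet $B_\theta$.*

1. *$U\cap B_\theta$ lies in no algebraic set of dimension less than $d-2$.*
2. *Either $U\cap B_\theta$ spans $\mathbb R^S$, or there is $\nu\ne0$ with $U\cap\mathcal T_\theta=\{p\in U:\langle p,\nu\rangle>0\}$. In the latter case $U\cap B_\theta=U\cap\nu^\perp$, and this set spans $\nu^\perp$.*

*In particular, the vectors orthogonal to $B_\theta$ are exactly the multiples of $\nu_\theta$.*

**Proof.** By (A2), $U$ contains a ball inside $\mathcal T_\theta$ and a translate of it, by some vector $v$, inside another region. Each segment joining corresponding points meets $B_\theta$. So the projection of $U\cap B_\theta$ along $v$ contains a ball of dimension $d-2$. This proves the first claim.

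Suppose $U\cap B_\theta\subset\nu^\perp$ with $\nu\neq0$. Each open side of $\nu^\perp$ in $U$ is connected and misses $B_\theta$. It therefore lies either inside $\mathcal T_\theta$ or outside its closure. Because of the two balls, exactly one side lies inside. After choosing the sign of $\nu$, the second claim follows from the openness of $\mathcal T_\theta$. For the last claim take $U=\Delta^\circ$. ∎

Call $q\in\mathcal T_\theta$ *regular* if the only functions $\lambda:B_\theta\to\mathbb R$ satisfying

$$\sum_pc_p\,\lambda(p)\,(p-q)=0\quad\text{for every finite relation }\sum_pc_p\,p=0\text{ among points of }B_\theta\tag{3}$$

are the constants. Constants always satisfy (3), since a relation has $\sum_pc_p=0$. Condition (3) says that $p\mapsto\lambda(p)(p-q)$ extends to a linear map on the span of $B_\theta$.

**Lemma A.3 (Regular points at every level).** *Let $d\ge3$, $p_0\in B_\theta$ and $a\in I_{p_0}$. There is a regular $q\in\mathcal T_\theta$ with $\sigma_{p_0}(q)=a$.*

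**Proof.** Suppose first that $\theta$ is linear. For distinct $p,p'\in B_\theta$, their midpoint $p''$ lies in $B_\theta$. The vectors $p-q$ and $p'-q$ are independent, since $q\notin\nu_\theta^\perp$. The relation $p+p'-2p''=0$ then gives $\lambda(p)=\lambda(p'')=\lambda(p')$. So every $q$ is regular, and Lemma A.1 finishes the proof.

Now let $\theta$ be nonlinear, so that $B_\theta$ spans $\mathbb R^S$.

*Step 1: up to scale, at most one nonzero quadratic form vanishes on $B_\theta$.* Suppose independent forms $Q_1,Q_2$ do. By Lemma A.2(1) they are not coprime. Hence $Q_k=\ell\ell_k$ for linear forms $\ell,\ell_1,\ell_2$, with $\ell_1,\ell_2$ independent. The same lemma, applied to small balls, shows that the points of $B_\theta$ outside $\{\ell_1=\ell_2=0\}$ are dense in $B_\theta$. The form $\ell$ vanishes at these points, hence on all of $B_\theta$. This contradicts spanning.

*Step 2: that form vanishes at every nonregular point.* Let a nonconstant $\lambda$ satisfy (3) at $q$, and let $L$ be the associated linear map. Put $\Pi z:=z-\langle z,\mathbf 1\rangle q$. The $2\times2$ minors of the matrix with columns $Lz,\Pi z$ are quadratic forms in $z$. They vanish on $B_\theta$ and at $q$.

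It remains to see that some minor is nonzero. Otherwise $Lz=c(z)\Pi z$ whenever $\Pi z\ne0$. Additivity gives $c(z)=c(z')$ whenever $\Pi z$ and $\Pi z'$ are independent. Since $\Pi$ has rank $d-1\ge2$, the function $c$ is constant. Then $\lambda$ is constant, a contradiction.

*Step 3: the form cannot vanish on a level set.* Suppose the lemma fails. By Steps 1 and 2, a nonzero quadratic form $Q$ vanishes at $p_0$ and on $\{q\in\mathcal T_\theta:\sigma_{p_0}(q)=a\}$.

For each unit vector $v\perp\mathbf 1$, strict concavity gives a unique $r(v)>0$ with $\sigma_{p_0}(p_0+r(v)v)=a$. By the implicit function theorem, $r$ is real analytic on this unit sphere, which is connected because $d\ge3$. The analytic function $Q(p_0+r(v)v)$ vanishes on a nonempty open set, so it vanishes everywhere.

Thus $Q$ has three zeros on every line through $p_0$ in the affine hull of $\Delta^\circ$. It vanishes on that affine hull, so $Q=0$ by homogeneity, a contradiction. ∎

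## Appendix B. Proofs

Throughout, put $\Phi_\theta(x):=\sum_i\pi_i\log F_{i,\theta}(x)$. With common data,

$$G^F_\theta=\big\langle f,\ \Phi_{\theta^\star}(x^{\theta^\star})-\Phi_\theta(x^\theta)\big\rangle.\tag{4}$$

### B.1 Proofs of Sections 3 and 4

**Proof of Lemma 3.3.** The vector of log-belief ratios satisfies $\phi_t=A\phi_{t-1}+\xi_t$, where

$$\xi_{i,t}=\log l_{i,t}(\omega_{it}\mid\theta^\star)-\log l_{i,t}(\omega_{it}\mid\theta).$$

The interpretations converge in $\Delta^\circ$. So $\xi_t$ is bounded, and differs by a uniform $o(1)$ from the i.i.d. sequence obtained by using their limits. By Perron–Frobenius, $\sum_t\|A^t-\mathbf 1\pi^\top\|<\infty$. Hence $\phi_{k,t}=\sum_{r\le t}\pi^\top\xi_r+O(1)$, and the strong law of large numbers applies. ∎

**Proof of Lemma 4.1.** The vector $\nu=\nu_\theta$ has entries of both signs, since $\emptyset\ne\mathcal T_\theta\ne\Delta^\circ$. Thus $M(u):=\langle g,e^{u\nu}\rangle$ is strictly convex and tends to infinity at both ends. By the AM–GM inequality,

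$$M(u)\le\sum_jw_j\langle x_j,e^{u\nu}\rangle.$$

At $u=0$ the right side equals one and has derivative $\sum_jw_j\langle x_j,\nu\rangle>0$. So $M(0)\le1$, and $M(u)<1$ for small negative $u$.

Therefore $M=1$ has exactly two solutions $u_-<0\le\tau$, with $M'(u_-)<0<M'(\tau)$ and $M>1$ beyond $\tau$. These derivatives are the stated means. Finally, $\tau=0$ exactly when $M(0)=1$, which is the equality case of AM–GM. ∎

**Proof of Proposition 4.3.** By induction, $l_{i,t}(\cdot\mid\theta)$ lies in $\mathcal T_\theta$, and its logarithm equals $\sum_j[A'^t]_{ij}\log x_j^\theta$ modulo $\mathbb R\nu_\theta$. By Lemma 4.1, it is the tilted pool of $x^\theta$ whose weights are row $i$ of $A'^t$.

Since $M'(\tau)>0$, the implicit function theorem makes $P^\theta_w(x)$ smooth in $(w,x)$. In particular it is Lipschitz in $w\in\Delta(N)$ for fixed $x$. The rows of $A'^t$ converge geometrically to $\pi'$, which proves the claim. ∎

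**Proof of Theorem 4.4.** For the tilted protocol, $\Phi_\eta(x)-\sum_j\pi_j\log x_j$ equals $\tau^\eta_\pi(x)\nu_\eta$ if $\eta$ is linear, and zero otherwise.

Let $\eta$ be linear. Then $\langle f,\nu_\eta\rangle>0$ if $\eta=\theta^\star$. If $\eta\ne\theta^\star$, then $\langle f,\nu_\eta\rangle<0$, because $f$ lies in an open set disjoint from $\mathcal T_\eta$. Substituting in (4) gives the identity. Lemma 4.1 and $\pi_j>0$ give strictness. ∎

### B.2 Proofs of Section 5

**Proof of Theorem 5.1.** *Step 1: harmless protocols satisfy (2) with $w=\pi$.* Fix $x\in\mathcal T_\theta^n$ and $p\in B_\theta$, and choose $\theta'\ne\theta$ with $p\in B_{\theta'}$. Put

$$a=\sum_j\pi_j\sigma_p(x_j)\in I_p,\qquad h=\langle p,\Phi_\theta(x)\rangle.$$

Suppose $h\ne a$. By Lemma A.1, we can give $\theta'$ a unanimous profile whose score on $p$ lies strictly between $a$ and $h$. Give all remaining hypotheses unanimous profiles with scores below both.

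If $a>h$, take $f\in\mathcal T_\theta$ close to $p$. If $a<h$, take $f\in\mathcal T_{\theta'}$ close to $p$. In either case $G^F<0<G^{NS}$, contradicting harmlessness. So $h=a$ for all $p\in B_\theta$, and Lemma A.2 gives

$$\Phi_\theta(x)=\sum_j\pi_j\log x_j+u_\theta(x)\,\nu_\theta$$

for some number $u_\theta(x)$. If no hypothesis is linear, this yields $G^F_\theta=G^{NS}_\theta$, so nothing is rescued.

*Step 2: optimality.* As in the proof of Theorem 4.4,

$$G^F_\theta=G^{NS}_\theta+u_{\theta^\star}(x^{\theta^\star})\,|\langle f,\nu_{\theta^\star}\rangle|+u_\theta(x^\theta)\,|\langle f,\nu_\theta\rangle|.$$

By AM–GM, the vector $e^{\Phi_\eta(x)}=\prod_iF_{i,\eta}(x)^{\pi_i}$ has mass at most one, with equality only if all $F_{i,\eta}(x)$ coincide. For linear $\eta$, Lemma 4.1 then gives $u_\eta(x)\le\tau^\eta_\pi(x)$. Equality holds only if every $F_{i,\eta}(x)$ equals $P^\eta_\pi(x)$. This proves part 2.

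*Step 3: existence of a rescue.* Let $\theta$ be linear and let $x\in\mathcal T_\theta^n$ not be unanimous. Take $p\in B_\theta\cap B_{\theta'}$ with $\theta'\neq\theta$, and $y^0\in\mathcal T_{\theta'}$ with $\sigma_p(y^0)>\sum_j\pi_j\sigma_p(x_j)$. Choose $f\in\mathcal T_\theta$ so close to $p$ that $\sigma_f(y^0)>a:=\sum_j\pi_j\sigma_f(x_j)$. By Lemma A.1, some $y\in\mathcal T_{\theta'}$ satisfies

$$a<\sigma_f(y)<a+\tau^\theta_\pi(x)\langle f,\nu_\theta\rangle.$$

Let all agents read $\theta'$ as $y$, and give the remaining hypotheses unanimous profiles with scores on $f$ below $a$. Then $G^{NS}<0<G^{\rm tilt}$. ∎

### B.3 Proofs of Section 6

We first record the form of safety that we use. Let $\theta\ne\theta'$, $x\in\mathcal T_\theta^n$, $y\in\mathcal T_{\theta'}^n$ and $f_1,\dots,f_n\in\overline{\mathcal T_\theta}$. Assume either that $F$ is safe and the $f_j$ coincide, or that $F$ is safe for heterogeneous data. Then

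$$\sigma_{f_j}(x_j)>\sigma_{f_j}(y_j)\ \ \forall j\quad\Longrightarrow\quad\sum_j\pi_j\big[\sigma_{f_j}(F_{j,\theta}(x))-\sigma_{f_j}(F_{j,\theta'}(y))\big]\ge0.\tag{5}$$

To see this, use (A3) to give every other hypothesis a unanimous profile with very low score on each $f_j$. All agents are then accurate for data in $\mathcal T_\theta$ close to $(f_j)$. Apply safety and pass to the limit. The profiles stay fixed, so no continuity of $F$ is used.

For $\mathbf p=(p_1,\dots,p_n)\in(B_\theta\cap B_{\theta'})^n$, define

$$\Sigma_{\mathbf p}(x):=\big(\sigma_{p_j}(x_j)\big)_j,\qquad h^\theta_{\mathbf p}(x):=\sum_j\pi_j\sigma_{p_j}(F_{j,\theta}(x)).$$

By Lemma A.1, $\Sigma_{\mathbf p}$ is a submersion from $\mathcal T_\theta^n$ onto $I_{\mathbf p}:=\prod_jI_{p_j}$. The same holds on $\mathcal T_{\theta'}^n$.

**Lemma B.1 (Only individual scores matter).** *Suppose $F$ is safe and the $p_j$ coincide, or $F$ is safe for heterogeneous data. There is a nondecreasing Borel function $W_{\mathbf p}:I_{\mathbf p}\to\mathbb R$ with $h^\theta_{\mathbf p}=W_{\mathbf p}\circ\Sigma_{\mathbf p}$ almost everywhere. If $W_{\mathbf p}$ agrees almost everywhere with an affine function $\ell$, then $h^\theta_{\mathbf p}=\ell\circ\Sigma_{\mathbf p}$ everywhere.*

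**Proof.** Drop the subscript $\mathbf p$, and write $\ll$ for strict inequality in every coordinate. If $\Sigma(x)\ll\Sigma(x')$, choose $y\in\mathcal T_{\theta'}^n$ with $\Sigma(x)\ll\Sigma(y)\ll\Sigma(x')$. Applying (5) once in each direction gives

$$h^\theta(x)\le h^{\theta'}(y)\le h^\theta(x').$$

Therefore $W(a):=\sup\{h^\theta(x):\Sigma(x)\ll a\}$ is finite. It is nondecreasing and lower semicontinuous, and for small $\varepsilon>0$,

$$W(\Sigma(x))\le h^\theta(x)\le W(\Sigma(x)+\varepsilon\mathbf 1).\tag{6}$$

On each line parallel to $\mathbf 1$, $W$ has at most countably many jumps. By Fubini's theorem, $\lim_{\varepsilon\downarrow0}W(a+\varepsilon\mathbf 1)=W(a)$ for almost every $a$. Preimages of null sets under submersions are null, which proves the first claim.

If $W=\ell$ almost everywhere, monotonicity gives $W=\ell$ everywhere. Then (6) gives the second claim. ∎

The function $W_{\mathbf p}$ is locally bounded, so it has derivatives as a generalized function (Schwartz distribution). We use the following facts [6, §6.1]. Composition with a submersion $\Sigma$ extends from locally integrable functions to generalized functions, and it obeys the chain rule. If $V\circ\Sigma$ vanishes near $x$, then $V$ vanishes near $\Sigma(x)$, since $\Sigma$ is a projection in suitable local coordinates. Writing $\nabla_j$ for $\nabla$ acting on $x_j$, the chain rule reads

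$$\nabla_j(V\circ\Sigma_{\mathbf p})=\big((\partial_jV)\circ\Sigma_{\mathbf p}\big)\,(p_j-x_j).\tag{7}$$

**Proof of Theorem 6.1.** Fix $\theta$. For $p\in B_\theta$, abbreviate the subscript $(p,\dots,p)$ to $p$. Thus $h^\theta_p=\langle p,\Phi_\theta\rangle$, which is linear in $p$.

Fix $p_0\in B_\theta$, $a\in I_{p_0}^n$ and an agent $j$. By Lemma A.3, there is a profile $x^0$ with $\Sigma_{p_0}(x^0)=a$ whose entries are regular. Put $\lambda_p:=(\partial_jW_p)\circ\Sigma_p$.

*Step 1: locally, agent $j$ has the same weight at different boundary points.* A relation $\sum_pc_pp=0$ gives $\sum_pc_ph^\theta_p=0$. By (7),

$$\sum_pc_p\,\lambda_p\,(p-x_j)=0.\tag{8}$$

Let $E\subset B_\theta$ be finite, contain $p_0$, and have the same span as $B_\theta$. Consider the space of linear maps $L$ on that span with $Lp\in\mathbb R(p-x_j^0)$ for all $p\in E$. These finite-dimensional spaces decrease as $E$ grows. Their intersection is one-dimensional, because $x_j^0$ is regular. Choose $E$ for which the space is already one-dimensional.

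A basis of the relations on $E$ turns (8) into a finite linear system. Constants solve it for every $x_j$, so we may write it as a system in the differences $\lambda_p-\lambda_{p_0}$, for $p\in E\setminus\{p_0\}$. Its matrix is smooth in $x_j$, and is injective at $x_j^0$ by the choice of $E$. It therefore has a smooth left inverse nearby. Hence $\lambda_p=\lambda_{p_0}$ near $x^0$ for all $p\in E$.

*Step 2: $W_{p_0}$ is affine.* Fix an agent $k$. By Lemma A.2, $E\cup\{x_k^0\}$ spans $\mathbb R^S$. Since $d\ge3$, there is $p\in E$ such that $p-x_k^0$ and $p_0-x_k^0$ are independent. Apply $\nabla_k$ to $\lambda_p=\lambda_{p_0}$. Near $x^0$ we get

$$\big((\partial_k\partial_jW_p)\circ\Sigma_p\big)(p-x_k)=\big((\partial_k\partial_jW_{p_0})\circ\Sigma_{p_0}\big)(p_0-x_k).$$

Independence forces both coefficients to vanish near $x^0$. Thus $\partial_k\partial_jW_{p_0}=0$ near $a$.

Since $a,j,k$ were arbitrary and $I_{p_0}^n$ is convex, $W_{p_0}$ agrees almost everywhere with an affine function. Since $p_0$ was also arbitrary, Lemma B.1 gives

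$$h^\theta_p(x)=\sum_jw_j(p)\,\sigma_p(x_j)+c(p)\qquad\text{for all }p\in B_\theta,\ x\in\mathcal T_\theta^n.$$

Monotonicity gives $w_j(p)\ge0$. Unanimous profiles give $\sum_jw_j(p)=1$ and $c(p)=0$.

*Step 3: one weight vector serves all boundary points and all hypotheses.* Now $\lambda_p=w_j(p)$. Equation (8) at a regular point shows that $w_j(p)$ does not depend on $p\in B_\theta$. Call the resulting vector $w^\theta$.

If $p\in B_\theta\cap B_{\theta'}$, then (5) gives $\langle w^\theta,a\rangle\ge\langle w^{\theta'},a'\rangle$ whenever $a'\ll a$ in $I_p^n$. The same holds with the hypotheses exchanged. Letting $a'\to a$ yields $w^\theta=w^{\theta'}$.

The closures of the regions cover the connected set $\Delta^\circ$. So any two hypotheses are joined by a chain in which consecutive boundaries meet, and all $w^\theta$ equal one vector $w$. The left side of (2) is then orthogonal to $B_\theta$, and Lemma A.2 completes the proof. ∎

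**Proof of Theorem 6.2.** The condition in part 1 holds exactly when every hypothesis is linear. Indeed, two disjoint open half-spaces of $\Delta^\circ$ with a common boundary point are complementary, which leaves no room for a third region.

Dictatorships are safe. If both hypotheses are linear and $F_{i,\theta}=P^\theta_w$, the computation in Theorem 4.4 gives

$$G^F_\theta\ge\sum_jw_j\big[\sigma_f(x_j^{\theta^\star})-\sigma_f(x_j^\theta)\big].$$

So these protocols are safe too.

Conversely, let $F$ be a safe consensus protocol, and put $q=F_{i,\theta}(x)$. By Theorem 6.1, $q=e^{u\nu_\theta}\prod_jx_j^{w_j}$ for some $u$.

Let $\theta$ be linear, and suppose $q\ne P^\theta_w(x)$. By Lemma 4.1, $\langle q,\nu_\theta\rangle<0$. So $q$ differs from every $x_j$ and lies in $\overline{\mathcal T_{\theta'}}$ for some $\theta'\ne\theta$. For $y\in\mathcal T_{\theta'}\setminus\{q\}$ close to $q$,

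$$\max_j\sigma_q(x_j)<\sigma_q(y)<\sigma_q(q).$$

This contradicts (5), applied with the hypotheses exchanged, data $q$, and the unanimous profile $y$. Hence $q=P^\theta_w(x)$, which proves part 1.

If some $\theta$ is nonlinear, then $\prod_jx_j^{w_j}$ has mass one for every $x\in\mathcal T_\theta^n$. Take pairwise distinct $x_j$. The equality case of AM–GM forces $w$ to be concentrated on one agent $k$. Then $q=x_k$ for every hypothesis, linear or not. ∎

**Proof of Corollary 6.3.** Take $p\in B_\theta$. By Lemma A.1, there are distinct $x_1,\dots,x_n\in\mathcal T_\theta$ with the same score $a$ on $p$. By (2), a safe consensus has score $a$ on $p$.

The logarithmic pool has score $a-\log\sum_s\prod_jx_j(s)^{\pi'_j}>a$. The linear pool has score above $a$ by strict concavity. So neither is safe. ∎

**Proof of Theorem 6.5.** Belief-only learning corrupts nothing. Conversely, let $F$ be safe for heterogeneous data, and let $w$ be given by Theorem 6.1. Put

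$$D^\theta_i(x):=\log F_{i,\theta}(x)-\log x_i.$$

We must show that this vector vanishes. By normalization, it suffices to show that it is a multiple of $\mathbf 1$.

*Step 1: if $\theta\ne\theta'$ and $p\ne p'$ lie in $B_\theta\cap B_{\theta'}$, then $w=\pi$ and $\langle p-p',D^\theta_i(x)\rangle=0$.* Take $\mathbf p\in\{p,p'\}^n$, and obtain $\tilde{\mathbf p}$ by exchanging $p$ and $p'$. By Theorem 6.1,

$$h^\theta_{\mathbf p}(x)+h^\theta_{\tilde{\mathbf p}}(x)=\langle p+p',\Phi_\theta(x)\rangle=\sum_jw_j\big(\sigma_p(x_j)+\sigma_{p'}(x_j)\big).$$

Lemma B.1 and (7) give

$$\big((\partial_jW_{\mathbf p})\circ\Sigma_{\mathbf p}-w_j\big)(p_j-x_j)+\big((\partial_jW_{\tilde{\mathbf p}})\circ\Sigma_{\tilde{\mathbf p}}-w_j\big)(\tilde p_j-x_j)=0.$$

Both coefficients vanish on the open set where $x_j$ is off the line through $p$ and $p'$. By Lemma A.1, $\Sigma_{\mathbf p}$ maps this set onto $I_{\mathbf p}$. So $\partial_jW_{\mathbf p}=w_j$ for every $j$, and Lemma B.1 gives

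$$h^\theta_{\mathbf p}(x)=\sum_jw_j\sigma_{p_j}(x_j)+c_{\mathbf p}\qquad\text{for all }x.$$

Evaluate this at $(q,\dots,q)$ and apply $\nabla$ in $q$. The result is $\sum_j(\pi_j-w_j)p_j=0$. Taking $p_i=p$ and all other entries equal to $p'$ gives $w_i=\pi_i$. Unanimous profiles then give $c_{\mathbf p}=0$.

Thus $\sum_j\pi_j\langle p_j,D^\theta_j(x)\rangle=0$ for every $\mathbf p\in\{p,p'\}^n$. Subtracting two such identities that differ only in entry $i$ proves the claim.

*Step 2: reduction to one direction.* Fix $\theta$. Finitely many closed sets $B_{\theta'}$, with $\theta'\neq\theta$, cover $B_\theta$. So there are one such $\theta'$ and an open ball $U\subset\Delta^\circ$, centered at some $p_0\in B_\theta$, with $U\cap B_\theta\subset B_{\theta'}$. The set $U\cap B_\theta$ is infinite by Lemma A.2.

By Step 1, $w=\pi$, and both $\langle p,D_i^\theta(x)\rangle$ and $\langle p,D_i^{\theta'}(y)\rangle$ are constant in $p\in U\cap B_\theta$. If this set spans $\mathbb R^S$, then $D^\theta_i(x)$ is a multiple of $\mathbf 1$, as required. Otherwise take $\nu$ from Lemma A.2(2), and write

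$$D_i^\theta(x)=c_i(x)\mathbf 1+u_i(x)\nu,\qquad D_i^{\theta'}(y)=c_i'(y)\mathbf 1+u_i'(y)\nu.$$

Pairing (2) with $p_0$ gives $\sum_i\pi_ic_i(x)=\sum_i\pi_ic_i'(y)=0$.

*Step 3: an inequality for each agent.* Put $z_j=\log x_j-\log y_j$. Say that $x$ and $y$ *cross* if each function $\langle\cdot,z_j\rangle$ takes both signs on $U\cap\nu^\perp$. We claim that then

$$u_i(x)\ge u_i'(y)\qquad\text{for every }i.\tag{9}$$

Fix $i$ and a small $\varepsilon>0$. The function $\langle\cdot,z_i\rangle$ also takes both signs on the convex slice $\{f\in U:\langle f,\nu\rangle=\varepsilon\}$. Choose $f_i$ in that slice, and $f_j\in U\cap\nu^\perp$ for $j\ne i$, so that all $\langle f_j,z_j\rangle$ are positive and arbitrarily small. These points lie in $\overline{\mathcal T_\theta}$, so (5) gives

$$0\le\sum_j\pi_j\langle f_j,z_j\rangle+\pi_i\,\varepsilon\,\big(u_i(x)-u_i'(y)\big).$$

Letting the first sum tend to zero proves (9).

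*Step 4: linear hypotheses.* If $\theta$ is linear, take $\nu=\nu_\theta$. The argument of Step 3 then also works with $U$ replaced by $\Delta^\circ$ and with $y$ a unanimous profile for any other hypothesis. Such a profile is not revised, so crossing gives $u_i(x)\ge0$.

Every $x$ crosses some profile of this kind. Since $d\ge3$, the set $B_\theta=\Delta^\circ\cap\nu^\perp$ approaches a face of the simplex. So some $b\in B_\theta$ satisfies $\sigma_{p_0}(b)<\min_j\sigma_{p_0}(x_j)$. Also $\sigma_b(b)>\max_j\sigma_b(x_j)$. Take a unanimous reading close to $b$ in another region. Then each $\langle\cdot,z_j\rangle$ is positive at $p_0$ and negative at $b$.

Consequently

$$-D_{\rm KL}\big(x_i\,\|\,F_{i,\theta}(x)\big)=\langle x_i,D^\theta_i(x)\rangle=c_i(x)+u_i(x)\langle x_i,\nu\rangle\ge c_i(x).$$

The $\pi$-average of the right side is zero. So every divergence vanishes, and $F_{i,\theta}(x)=x_i$.

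*Step 5: nonlinear hypotheses.* If $\theta$ is nonlinear, (2) gives $\sum_i\pi_iD_i^\theta(x)=0$. Also $\sum_i\pi_iD_i^{\theta'}(y)=0$, by (2) if $\theta'$ is nonlinear and by Step 4 otherwise. Hence $\sum_i\pi_iu_i(x)=\sum_i\pi_iu'_i(y)=0$. So (9) is an equality for every crossing pair.

Every $x$ belongs to a crossing pair. Choose $y_j\in\mathcal T_{\theta'}$ with $\sigma_{p_0}(y_j)=\sigma_{p_0}(x_j)$ and $z_j\notin\mathbb R\nu$. This is possible because the level set is infinite, whereas by strict convexity at most two probability vectors have the form $x_je^{u\nu}$. The function $\langle\cdot,z_j\rangle$ vanishes at the center of the disc $U\cap\nu^\perp$ but not on the whole disc. It therefore takes both signs there.

For fixed $y$, crossing is an open condition on $x$. Thus $u_i$ is locally constant on the connected set $\mathcal T_\theta^n$. It vanishes on unanimous profiles, so it vanishes everywhere. Hence $D^\theta_i(x)$ is a multiple of $\mathbf 1$. ∎
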